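# Reverse accretive equations in Banach spaces: nonexistence, divergence and a nested Ishikawa-hybrid algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed cocoercivity condition used by Li and Qiu for their Ishikawa-hybrid algorithm applies the duality mapping to $f(x)-f(y)$. In its basic case it makes $f^{-1}$, rather than $f$, accretive. The equation $f(x)=0$ is studied here for expansive mappings with an accretive inverse. It is solvable in every Banach space if $f$ has modulus of continuity $o(\sqrt t)$. However, a mapping of this kind with modulus $t^{1/2500}+t/8$ and no approximate zero is constructed on a separable Banach space. For Lipschitz mappings, the Ishikawa-hybrid algorithm can fail for all small step sizes in a finite-dimensional $\ell_p$ space. A nested version works in every Banach space: for condition number $L$, it halves the residual using $O(L^{3.69})$ evaluations of relative error at most $10^{-9}L^{-3}$. Polynomially small errors are necessary for linear-span algorithms. For large $L$, there is an equation in $\ell_\infty$ on which relative errors of $40L^{-1/2500}$ defeat all of them, however long they run.

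**MSC:** 47H06; 47J25; 65J15

**Keywords:** accretive inverse; relaxed cocoercive mapping; surjectivity; Ishikawa-hybrid algorithm; relative error; lower bound

## 1 Introduction

Accretive mappings were introduced by Browder [1] and Kato [2] as a Banach space counterpart of the monotone mappings of Minty [3]. Martin [4] and Deimling [5] proved existence theorems for them under continuity alone. Iterative solutions have been sought with the schemes of Mann and Ishikawa [6], for instance by Liu [7] in arbitrary Banach spaces, and Rockafellar [8] introduced a relative error criterion for inexact steps. Li and Qiu [9] combined the Ishikawa scheme with that criterion to treat systems of inclusions. Two different conditions occur in this work. In both, $X$ is a real Banach space, $f:X\to X$, $\varphi>0$, $q>1$, and $j_q$ denotes a value of the generalized duality mapping.

**Example 1.1** The classical condition is strong accretivity:
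$$\langle f(x)-f(y),j_q(x-y)\rangle\ge\varphi\|x-y\|^q.\tag{1}$$
A continuous mapping satisfying (1) is onto [4, 5]. More generally, so is every continuous mapping that is accretive and expansive. If $f$ is Lipschitz and satisfies (1), then $I-\rho f$ is a contraction for small $\rho>0$.

**Example 1.2** Relaxed cocoercivity of $A$ with respect to $f$, in the sense of [9, Definition 2.2(v)], takes the following form when $A=I$ and the net constant is positive:
$$\langle x-y,j_q(f(x)-f(y))\rangle\ge\varphi\|x-y\|^q.\tag{2}$$
Estimate (11) of [9] uses this pairing in Xu's inequality [10], whose cross term is the pairing in (1).

For $q=2$ in a Hilbert space the two conditions coincide. In general, (2) implies that $f$ is expansive and that its inverse is accretive. We call a mapping with accretive inverse *reverse accretive*. We ask how much of Example 1.1 survives for the equation
$$f(x)=0,\tag{3}$$
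which is the case of the inclusions of [9] in which all other terms vanish. For expansive reverse accretive mappings we prove the following.

1. Equation (3) is solvable if $f$ has modulus of continuity $o(\sqrt t)$ (Theorem 3.1). On a suitable separable Banach space it can be unsolvable even though $f$ is Hölder continuous at small distances (Theorem 3.3). This example is our main result.
2. For a Lipschitz $f$ satisfying (2) on a finite-dimensional 2-uniformly smooth space, the algorithm of [9] can fail for all small step sizes (Theorem 4.2).
3. For Lipschitz $f$, a nested version converges linearly in every Banach space. Its cost and the accuracy it requires are polynomial in the condition number (Theorem 5.1).
4. In $\ell_\infty$, every linear-span algorithm requires polynomial accuracy in the worst case (Theorem 5.2).

Reverse accretive mappings include the firmly nonexpansive mappings of Bruck [11]. For Lipschitz $f$, existence follows from the classical continuation in the resolvent parameter (see [2]), and Theorems 3.1 and 5.1 are quantitative developments of that argument. Nonsurjective continuous expanding mappings were constructed by Morel and Steinlein [12] in connection with Nirenberg's problem, which has no accretivity hypothesis. We borrow the idea of studying the largest possible distances between iterates, and realizing them in $\ell_\infty$, from work on nonexpansive mappings [13–15]. Inexact iterations are treated in [16] for nonexpansive mappings. For gradients of smooth strongly convex functions, every relative error below one is admissible, whatever the condition number [17]. We know of no earlier version of Theorems 3.3, 4.2 or 5.2.

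## 2 Preliminaries

Throughout, $X$ is a nonzero real Banach space and
$$J_q(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^q,\ \|j\|=\|x\|^{q-1}\}.$$
Condition (2) is required for some element of $J_q(f(x)-f(y))$. We write $t_+=\max\{t,0\}$.

**Definition 2.1** A mapping $f:X\to X$ is

(i) *reverse accretive* if, for all $x,y\in X$ and $\lambda>0$,
$$\lambda\|f(x)-f(y)\|\le\|x-y+\lambda(f(x)-f(y))\|;\tag{4}$$

(ii) *$\nu$-expansive*, where $\nu>0$, if $\|f(x)-f(y)\|\ge\nu\|x-y\|$ for all $x,y$;

(iii) of *condition number* $L=\kappa/\nu$ if it is $\kappa$-Lipschitz and $\nu$-expansive.

**Lemma 2.2** (i) *If* (2) *holds, then $f$ is reverse accretive and $\varphi^{1/(q-1)}$-expansive.*

(ii) *Let $S:X\to X$ be $k$-Lipschitz with $k<1$, and let $c>0$. Then $f=(c(I-S))^{-1}$ is defined on $X$, is $\frac1{c(1-k)}$-Lipschitz and $\frac1{c(1+k)}$-expansive, and satisfies* (2) *for every $q>1$ with some $\varphi>0$.*

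*Proof* Put $h=x-y$ and $u=f(x)-f(y)$. For (i), we have $\varphi\|h\|^q\le\|h\|\|u\|^{q-1}$ and
$$\lambda\|u\|^q\le\langle h+\lambda u,j_q(u)\rangle\le\|h+\lambda u\|\|u\|^{q-1}.$$
For (ii), use the contraction principle and the inequalities $\|h\|\le c(1+k)\|u\|$ and $\langle h,j_q(u)\rangle\ge c(1-k)\|u\|^q$. □

**Lemma 2.3** ([19], applied to each coordinate) *A Lipschitz mapping from a subset of $\ell_\infty$ or $\ell_\infty^N$ into that space extends to the whole space with the same constant.*

**Lemma 2.4** *Let $f$ be $\nu$-expansive and let $\lambda\nu\ge10$. If $\|y+\lambda f(y)-x\|\le\frac13\lambda\|f(x)\|$, then $\|f(y)\|\le\frac12\|f(x)\|$.*

*Proof* Since $\|y-x\|\le(\|f(x)\|+\|f(y)\|)/\nu$, we get $\frac9{10}\|f(y)\|\le(\frac13+\frac1{10})\|f(x)\|$. □

## 3 Existence and nonexistence of solutions

We begin with the positive result.

**Theorem 3.1** *Let $f:X\to X$ be reverse accretive, expansive and uniformly continuous, with modulus of continuity $\omega(t)=o(\sqrt t)$ as $t\to0$. Then $f$ is a bijection of $X$.*

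*Proof* Put
$$r(\lambda)=\sup_{b\in X}\inf_{x\in X}\|x+\lambda f(x)-b\|.$$
Given $\varepsilon>0$, subadditivity of $\omega$ provides $C$ with $\omega(t)\le\varepsilon\sqrt t+Ct$ for all $t$. Let $\lambda C\le\frac14$ and $x_{k+1}=b-\lambda f(x_k)$. The residuals $e_k=\|x_{k+1}-x_k\|$ satisfy
$$e_{k+1}\le\lambda\omega(e_k)\le\lambda^2\varepsilon^2+e_k/2.$$
Hence $r(\lambda)=o(\lambda^2)$ as $\lambda\to0$.

Next let $r>r(\lambda)$ and $0<\delta<1$. Choose points successively so that
$$\|x_{k+1}+\lambda f(x_{k+1})-b+\delta\lambda f(x_k)\|\le r.$$
By (4), the numbers $s_k=\lambda\|f(x_{k+1})-f(x_k)\|$ satisfy $s_k\le\delta s_{k-1}+2r$. The residual of $x_{k+1}$ for the parameter $(1+\delta)\lambda$ is at most $r+\delta s_k$. Therefore
$$r((1+\delta)\lambda)\le\frac{1+\delta}{1-\delta}\,r(\lambda).$$
For $\mu>\lambda$, apply this $n$ times with $(1+\delta)^n=\mu/\lambda$, and let $n\to\infty$. We obtain $r(\mu)\le(\mu/\lambda)^2r(\lambda)$. Letting $\lambda\to0$ shows that $r$ vanishes identically.

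Lemma 2.4 now gives a sequence on which $f$ tends to $0$. It is Cauchy by expansiveness, and its limit solves (3). The same argument applies to $f-b$ for every $b$, and expansiveness gives injectivity. □

The counterexample depends on an estimate for finite metric spaces. Until the end of this section, $a=2500$.

**Lemma 3.2** *Let $d$ be a pseudometric on $\{0,\dots,n\}$. Let $\Lambda$ be a linear operator on the real functions on this set such that $\Lambda1=0$ and $\Lambda\phi(i)$ depends only on the values $\phi(k)$ with $k<i$. Suppose that*
$$\Lambda\phi(i)-\Lambda\phi(k)\le d(i,k)^a\tag{5}$$
*whenever $\phi$ is 1-Lipschitz and $\phi(i)-\phi(k)=d(i,k)$. Then $|\Lambda\phi(i)|\le3^ad(i,0)^a$ for all $i$ and all 1-Lipschitz $\phi$.*

*Proof* Put $d_l(z)=\min_{k\le l}d(z,k)$. Say that $\phi$ *vanishes below $l$* if $\phi(k)=0$ for all $k<l$. Let $K$ be the least constant such that
$$|\Lambda\phi(z)|\le K\operatorname{Lip}(\phi)\,d_l(z)^a$$
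for all $z,l$ and all Lipschitz $\phi$ vanishing below $l$.

If $d_l(z)=0$, then (5), applied to $\pm\phi$ after scaling, shows that the left side is zero. Compactness modulo constants therefore shows that $K$ is finite and, if positive, attained. The lemma follows by taking $l=0$ once we know that $K\le3^a$.

Suppose that $K>3^a$ and that $K$ is attained at $z=i$, $l=j$. With $\rho=d_j(i)$, replace $d$ by $d/\rho$ and $\Lambda$ by $\Lambda/(K\rho^{a-1})$. The right side of (5) becomes $d(i,k)^a/K$, and
$$|\Lambda\phi(z)|\le\operatorname{Lip}(\phi)\,d_l(z)^a\quad\text{if $\phi$ vanishes below $l$.}\tag{6}$$
Now $d_j(i)=1$, and we fix $o\le j$ with $d(i,o)=1$. Let $\Gamma_l$ be the maximum of $\Lambda\phi(i)$ over the 1-Lipschitz functions vanishing below $l$. Then $\Gamma_j=1$, attained by some $\phi_0$. Put $\tau=5\cdot10^{-5}$, so that $0.996^a<\tau$ and $2^a/K<\tau$.

We will use one comparison three times. Let $l>j$, let $\psi$ be 1-Lipschitz, and let $k$ minimize $\psi(k)+d(i,k)$ over $k<l$. The function
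$$\phi=\max\{\psi,\ \psi(k)+d(i,k)-d(i,\cdot)\}$$
is 1-Lipschitz, equals $\psi$ below $l$, and satisfies $\phi(i)-\phi(k)=d(i,k)$. If $d(i,k)\le2$, it follows that
$$\Lambda\psi(i)\le\Lambda\psi(k)+(1+\operatorname{Lip}\psi)\Gamma_l+\tau.\tag{7}$$

Let $m$ be the first index with $d(i,m)<0.996$. Then $m>j$, and $\Gamma_m\le\tau$ by (6). Let $w$ be the first index which either equals $m$ or satisfies
$$d(i,w)\le1.2,\qquad d_j(w)\ge0.45.\tag{8}$$
Thus $j<w\le m$.

*Step 1.* Take $\psi=\phi_0/12$ and $l=w$. Comparing the minimizer $k$ with $o$ gives $\frac{11}{12}d(i,k)\le\frac{13}{12}$. Hence $d(i,k)<1.2$, and so $d_j(k)<0.45$ by the choice of $w$. By (6) and (7),
$$\tfrac1{12}\le\tfrac{13}{12}\Gamma_w+2\tau.$$
Therefore $\Gamma_w>\frac1{14}$. In particular, $w<m$ and (8) holds.

*Step 2.* Let $\phi_1$ attain $\Gamma_w$, and put $\beta=(0.45-d(w,\cdot))_+$. Take $\psi=(\phi_1-11\beta)/12$ and $l=m$. If $z<m$ and $\beta(z)=0$, then
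$$\psi(z)+d(i,z)\ge\tfrac1{12}\phi_1(i)+\tfrac{11}{12}\cdot0.996=\tfrac1{12}\phi_1(i)+0.913.$$
On the other hand,
$$\psi(w)+d(i,w)\le\tfrac1{12}\phi_1(i)+\tfrac{13}{12}\cdot1.2-\tfrac{11}{12}\cdot0.45=\tfrac1{12}\phi_1(i)+0.8875.$$
So the minimizer $k$ satisfies $d(k,w)<0.45$, and hence $d(i,k)<2$. It also lies within $0.9$ of the first index at which $\beta\ne0$. By (6), both $|\Lambda\phi_1(k)|$ and $|\Lambda\beta(k)|$ are at most $\tau$. Now (7) gives $\Lambda\psi(i)\le4\tau$, whence
$$\Lambda\beta(i)\ge\tfrac1{11}\left(\tfrac1{14}-48\tau\right)>0.006.$$

*Step 3.* Take $\psi=(199\beta+d_j)/200$ and $l=m$. By (8), $\psi$ vanishes on $\{0,\dots,j\}$. Comparison with $o$ gives $\psi(k)+d(i,k)\le1$ for the minimizer. Since $d(i,k)\ge0.996$, we get $d_j(k)\le0.8$. Again (6) and (7) give $\Lambda\psi(i)\le4\tau$. As $|\Lambda d_j(i)|\le1$,
$$\Lambda\beta(i)\le\frac{1+800\tau}{199}<0.006.$$
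This contradicts Step 2. □

**Theorem 3.3** *There exist a separable closed subspace $Y$ of $\ell_\infty$ and a reverse accretive, $\frac1{16}$-expansive mapping $f:Y\to Y$ such that, for all $x,y\in Y$,*
$$\|f(x)-f(y)\|\le\|x-y\|^{1/2500}+\tfrac18\|x-y\|,\qquad\|f(x)\|\ge\tfrac18.$$

*Proof* Let $\mathcal C$ be the set of mappings $F:\ell_\infty\to\ell_\infty$ which have a zero of norm at most $1$ and satisfy
$$\|Fx-Fy+t(x-y)\|\ge\|Fx-Fy\|+t\|Fx-Fy\|^a\qquad(t\ge0).\tag{9}$$
It contains $F=0$. By (9), $\|Fx-Fy\|\le\|x-y\|^{1/a}$, and so $\|Fx\|\le(1+\|x\|)^{1/a}$. A countable family in $\mathcal C$ therefore defines a componentwise mapping of the $\ell_\infty$-sum of copies of $\ell_\infty$. We identify this sum with $\ell_\infty$. Taking suprema in (9) shows that this *sum* of mappings belongs to $\mathcal C$.

*Step 1: worst-case distances.* A *scheme* consists of an integer $n\ge1$ and rational numbers $h_{ik}$ for $1\le k<i\le n$. For $F\in\mathcal C$, it generates
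$$u_0=0,\qquad x_i=\sum_{1\le k<i}h_{ik}u_k,\qquad u_i=F(x_i)\quad(1\le i\le n).$$
Fix a scheme and set
$$d(i,k)=\sup_{F\in\mathcal C}\|u_i-u_k\|,\qquad\Lambda\phi(i)=\sum_{1\le k<i}h_{ik}(\phi(k)-\phi(0)).$$
The suprema are finite. By taking a sum, we can fix one $F$ which attains all of them. Let $x^*$ be a zero of $F$ with $\|x^*\|\le1$.

*Step 2: adding a coordinate.* Let $\phi$ be 1-Lipschitz for $d$, with $\phi(i)-\phi(k)=d(i,k)$, and let $|c|\le1$. Put $Z_0=c$ and $Z_l=\Lambda\phi(l)$ for $l\ge1$. We claim that
$$Z_i-Z_k\le d(i,k)^a.\tag{10}$$

We may assume that $\phi(0)=0$. Fix $R>2\max d$. For small $\varepsilon>0$, the function
$$\omega(r)=\min\{r,R\}-\varepsilon\min\{r,R\}^a$$
is nondecreasing and concave on $[0,\infty)$, and hence subadditive. On $\ell_\infty$, define
$$\Phi_1(u)=\min_l\{\phi(l)+\omega(\|u-u_l\|)\},$$
$$\Phi(u)=\max\{\Phi_1(u),\ \Phi_1(u_k)+\omega(d(i,k))-\omega(\|u-u_i\|)\}.$$
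Then $|\Phi(u)-\Phi(u')|\le\omega(\|u-u'\|)$ and $\Phi(u_i)-\Phi(u_k)=\omega(d(i,k))$. Also, $\Phi(u_l)\to\phi(l)$ for each $l$ as $\varepsilon\to0$.

On $\ell_\infty\oplus_\infty\mathbb R\cong\ell_\infty$, put $\widehat F(x,\zeta)=(Fx,w)$, where $w$ is the truncation to $[-R/2,R/2]$ of
$$\Phi(Fx)-\Phi(0)+\varepsilon(\zeta-c).$$
This mapping vanishes at $(x^*,c)$. To check (9), write $\Delta$ for differences between two arguments, ordered so that $\Delta w\ge0$. If $\Delta w\le\|\Delta F\|$, the first component gives (9). Otherwise,
$$\Delta w\le\omega(\|\Delta F\|)+\varepsilon\Delta\zeta\le\Delta w-\varepsilon(\Delta w)^a+\varepsilon\Delta\zeta.$$
Thus $\Delta\zeta\ge(\Delta w)^a$, and the second component gives (9). Hence $\widehat F\in\mathcal C$.

The scheme applied to $\widehat F$ generates values $(u_l,w_l)$, with $w_0=0$. By induction on $l$, we have $w_l\to\phi(l)$ as $\varepsilon\to0$, and the truncation is eventually inactive. Thus
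$$w_l=\Phi(u_l)-\Phi(0)+\varepsilon(Z_l-c)+o(\varepsilon)\qquad(0\le l\le n).$$
By the definition of $d$,
$$d(i,k)\ge w_i-w_k=d(i,k)+\varepsilon\bigl(Z_i-Z_k-d(i,k)^a\bigr)+o(\varepsilon).$$
This proves (10).

*Step 3: every scheme fails.* With $c=0$, (10) is hypothesis (5). Now use (10) with $c=-1$, $\phi=d(\cdot,0)$ and $(i,k)=(n,0)$. By Lemma 3.2,
$$1\le d(n,0)^a-\Lambda\phi(n)\le(1+3^a)d(n,0)^a.$$
So every scheme admits an $F\in\mathcal C$ with $\|F(x_n)\|\ge\frac14$.

*Step 4: the space.* There are countably many schemes. From now on, let $F$ be the sum of the mappings found for them in Step 3, and let $x^*$ be a zero of $F$ with $\|x^*\|\le1$. The endpoints $x_n$ of all schemes applied to $F$ form a rational vector space invariant under $F$, because schemes can be concatenated and extended. Let $Y$ be its closure. By continuity, $F(Y)\subset Y$ and $\|F(x)\|\ge\frac14$ on $Y$.

Put $f=F+\frac18I$. The convex function $t\mapsto\|Fx-Fy+t(x-y)\|$ is nondecreasing on $[0,\infty)$ by (9). Hence $f$ is reverse accretive, and
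$$\|Fx-Fy\|\le\|f(x)-f(y)\|.\tag{11}$$
This gives $\frac18\|x-y\|\le2\|f(x)-f(y)\|$. For $x\in Y$, it also gives $\|f(x)\|\ge\|Fx\|-\|f(x^*)\|\ge\frac18$. The restriction of $f$ to $Y$ has all the stated properties. □

**Remark 3.4** An additional accretive term can destroy solvability even for linear mappings, which is why we confine ourselves to (3). In a smooth space, $\langle v,J_q(u)\rangle>0$ implies $\|u-tv\|<\|u\|$ for small $t>0$. There is then a rank-one strict contraction $S$ with $Su=u-tv$, and the strongly accretive operator $(I-S)/t$ maps $u$ to $v$.

In $\ell_4^2$, the vectors $e=(2,1)$ and $u=(-1,2)$ satisfy $\langle e,J_4(u)\rangle=\langle-u,J_4(e)\rangle=6$. So there are a linear $f$ satisfying (2) and a strongly accretive linear $M$ with $f(e)=u$ and $Me=-u$. Then $f+M$ is singular, and hence not onto.

## 4 Ishikawa-hybrid algorithms

An *evaluation with relative error $\xi$* at $x$ returns a vector $\tilde f(x)$ such that
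$$\|\tilde f(x)-f(x)\|\le\xi\|\tilde f(x)\|.\tag{12}$$
This is the hybrid criterion of [9] applied to $x-\rho\tilde f(x)$. For equation (3), with $A=I$ and the sign of $f$ as in estimates (9)–(11) of that paper, its algorithm reads as follows.

**Algorithm 4.1** ([9]) Given $x^0\in X$, $\alpha_n,\beta_n\in[0,1]$ and $\rho_n>0$, set
$$u^n=x^n-\alpha_n\rho_n\tilde f(x^n),\qquad x^{n+1}=(1-\beta_n)x^n+\beta_n\bigl(u^n-\rho_n\tilde f(u^n)\bigr).$$

**Theorem 4.2** *There exist $N$, $p\in[2,\infty)$, $\bar\rho>0$, a point $x^0\in\ell_p^N$ and a Lipschitz mapping $f$ of $\ell_p^N$ satisfying* (2) *and $f(0)=0$, with the following property. For all $\alpha_n,\beta_n\in[0,1]$ and $\rho_n\in(0,\bar\rho]$, Algorithm 4.1 with exact evaluations stays bounded away from $0$. If $\sum\beta_n\rho_n=\infty$, then $\|x^n\|\to\infty$.*

*Proof* We first construct $f$ on an invariant subset of a space $\ell_1^m$. Put $c=3200$, $\eta=8/c$ and $W=2^c$. Choose $\delta\in(0,1)$ with $(1+\delta)^{W+2}\le2$, and put $t_k=(1+\delta)^k$ for $k\in\mathbb Z$. Choose an integer $m\ge\max\{2W,1/(\eta\delta)\}$ with $2t_{-m}\le\eta\delta$. The coordinates and unit vectors $e_k$ of $\ell_1^m$ are indexed modulo $m$.

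*Step 1: construction.* Give an integer $k$ the colour $r$, where $r\le c-1$ is largest such that $2^r$ divides $k$. Let $I_i$ consist of the largest integer $k\le i$ of each of the $c$ colours. Its element of colour $r$ satisfies $i-k+1\le2^{r+1}$. Thus $I_i\subset(i-W,i]$, and $I_i$ arises from $I_{i-1}$ by replacing one element with $i$. For integers $l\ge1$,
$$\sum_{k\in I_i,\ k\ge i-l}(i-k+1)\le5l.\tag{13}$$
Indeed, the colours with $2^r\le l$ contribute at most $4l-2$, and at most one integer in $[i-l,i]$ has any other colour.

Let $\Omega$ be the set of nonzero $y\ge0$ such that
$$y_k\le\eta\bigl(\delta t_k+(\|y\|-t_{k-1})_+\bigr)\quad\text{for all }k\in\mathbb Z.\tag{14}$$
The right side is at least $\eta\delta\|y\|$, so $\Omega$ contains all positive constant vectors. Say that $y\in\Omega$ has *phase* $i$ if $t_i\le\|y\|<t_{i+1}$. In that case
$$y_k\le\eta\delta t_i(i-k+3)\qquad(k\le i).\tag{15}$$
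Let $\theta$ be the truncation of $4(\|y\|-2y_i-t_i)/(\delta t_i)$ to $[0,1]$, and define
$$w_i=\sum_{k\in I_i}t_ke_k,\qquad v(y)=(1-\theta)w_{i-1}+\theta w_i,\qquad f(y)=y-v(y).$$
By (15), $\theta=1$ when $\|y\|\ge t_i+\delta t_i/2$. Moreover,
$$\tfrac c2\|y\|\le\|v(y)\|\le c\|y\|,\qquad0\le v_k(y)\le\|y\|,\qquad\|w_i-w_{i-1}\|\le2t_i.$$

*Step 2: a contraction.* We show that, for $y,y'\in\Omega$,
$$\|f(y)-f(y')\|\ge(1+\delta/24)\|v(y)-v(y')\|.\tag{16}$$
Write $v,t,i,\theta$ for $v(y)$, $\|y\|$ and the parameters of $y$, and use primes for $y'$. We may assume that $v\ne v'$ and that $(i,\theta)>(i',\theta')$ lexicographically. Let $P$ be the set of coordinates where $v_k>v'_k$. The functional with coefficients $1$ on $P$ and $-1$ elsewhere gives
$$\|f(y)-f(y')\|\ge\|v-v'\|+Q,\qquad Q=t-t'-2\sum_{k\in P}(y_k-y'_k).$$

Suppose first that $i'=i$, or that $i'=i-1$ and $\theta'=1$. Then $v-v'=\vartheta(w_i-w_{i-1})$, with $\vartheta=\theta-\theta'$ or $\vartheta=\theta$ respectively, and $P=\{i\}$. The definition of $\theta$ gives
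$$Q\ge\vartheta\delta t_i/4\ge\delta\|v-v'\|/8.$$

In the remaining cases, either $i'\le i-2$, or $i'=i-1$ and $t'<t_{i'}+\delta t_{i'}/2$. In both, $t-t'\ge\frac12(t_i-t_{i'})$. Hence
$$\|v-v'\|\le2\sum_{k=i'}^it_k\le12(t-t')/\delta.$$
With $l=\min\{i-i',W\}$, we also get $t-t'\ge l\delta t_i/4$. An index $k\in I_{i-1}$ with $k<i'$ lies in $I_{i'-1}\cap I_{i'}$, so that $v'_k=t_k\ge v_k$. Thus
$$P\subset\{i\}\cup\{k\in I_{i-1}:k\ge i-l\}.$$
By (13), $\sum_{k\in P}(i-k+3)\le3+20l\le23l$. Now (15) gives
$$2\sum_{k\in P}y_k\le46\eta l\delta t_i\le\tfrac12(t-t').$$
Therefore $Q\ge\frac12(t-t')\ge\delta\|v-v'\|/24$, which proves (16).

Embed $\ell_1^m$ linearly and isometrically in $\ell_\infty^N$, where $N=2^m$. By (16) and Lemma 2.3, the mapping $f(y)\mapsto-v(y)$ extends to a $(1+\delta/24)^{-1}$-Lipschitz mapping $S$ of $\ell_\infty^N$. If $p\ge2$ and $N^{1/p}<1+\delta/24$, then $S$ is a contraction of $\ell_p^N$. Thus $(I-S)^{-1}$ extends $f$, and Lemma 2.2(ii) applies to it. Letting constant vectors tend to zero gives $f(0)=0$.

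*Step 3: invariance.* Let $y,z_1,z_2\in\Omega$ and $t=\|y\|$, with $t\le\|z_l\|\le(1+\delta)t$ for $l=1,2$. Let $h_1,h_2\ge0$ and $H=h_1+h_2\le\delta/(2c)$. Put
$$y^+=(1-H)y+h_1v(z_1)+h_2v(z_2),\qquad t^+=\|y^+\|.$$
The bounds on $v$ give
$$cHt/4\le t^+-t\le\delta t,\qquad y_k^+-y_k\le2Ht\le\eta(t^+-t).\tag{17}$$
So (14) is preserved for every $k$ with $t\ge t_{k-1}$.

Suppose that $t<t_{k-1}$. Both $z_l$ then have phase less than $k$. If $v_k(z_1)=v_k(z_2)=0$, then $y_k^+\le y_k$. Otherwise some $z_l$ has phase at most $k-m+W$, and
$$y_k^+\le t^+\le t_{k-m+W+2}\le\eta\delta t_k.$$
Hence $y^+\in\Omega$.

Take $\bar\rho=\delta/(4c)$ and $x^0\in\Omega$. If $x^n\in\Omega$, then $u^n$ has the form $y^+$ with $y=z_1=z_2=x^n$ and $H=\alpha_n\rho_n$. So does $x^{n+1}$, with
$$y=z_1=x^n,\quad z_2=u^n,\quad h_1=\beta_n(1-\rho_n)\alpha_n\rho_n,\quad h_2=\beta_n\rho_n.$$
By induction and (17), $\|x^{n+1}\|_1\ge(1+c\beta_n\rho_n/4)\|x^n\|_1$. Equivalence of norms finishes the proof. □

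Scaling $f$ makes $\bar\rho$ as large as we please. Moreover, there is no norm and no $\rho>0$ for which $I-\rho f$ is nonexpansive, since the orbits for all smaller $\rho$ would then be bounded. The following algorithm uses a two-step scheme recursively instead.

**Algorithm 4.3** Let $f$ be $\kappa$-Lipschitz and $\nu$-expansive. Put
$$s=\sqrt2-1,\qquad\sigma=\frac{1+\sqrt2}2,\qquad\lambda_j=\frac{s^2\sigma^j}{\kappa},\qquad\Delta_j=\lambda_{j+1}-\lambda_j.$$
Let $J$ be the least integer with $\lambda_J\nu\ge10$.

*Step 1:* Define the procedure $P_0(x,b)=b-\lambda_0\tilde f(x)$. Define $P_{j+1}(x,b)$ by
$$u=P_j\bigl(x,\ b-\Delta_j\tilde f(x)\bigr),\qquad P_{j+1}(x,b)=P_j\bigl(u,\ b-\Delta_j\tilde f(u)\bigr).$$
The evaluations at $x$ and $u$ are shared with the calls starting there, so $P_j$ uses $2^j$ evaluations.

*Step 2:* From any $x^0\in X$, generate $x^{n+1}=P_J(x^n,x^n)$.

## 5 Convergence of Algorithm 4.3 and a lower bound on accuracy

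We show that errors polynomially small in the condition number suffice for Algorithm 4.3, and that linear-span algorithms need them.

**Theorem 5.1** *Let $X$ be any Banach space, and let $f:X\to X$ be reverse accretive with condition number $L$. Suppose that all evaluations satisfy* (12) *with $\xi\le10^{-9}L^{-3}$. Then each iteration of Algorithm 4.3 uses at most $(71L)^{3.69}$ evaluations, and the solution $x^*$ of* (3) *satisfies*
$$\|f(x^{n+1})\|\le\tfrac12\|f(x^n)\|,\qquad\|x^n-x^*\|\le L\,2^{-n}\|x^0-x^*\|.$$

*Proof* We have $\sigma^J<10\sigma L/s^2<71L$ and $\log2/\log\sigma<3.69$. This gives the number of evaluations.

Fix one iteration, and let $\varepsilon$ be the largest absolute error among its evaluations. Put $e_j(x,b)=\|x+\lambda_jf(x)-b\|$ and $c_j=3\cdot2^{j/2}$. We claim that every call satisfies
$$e_j(P_j(x,b),b)\le s^2e_j(x,b)+(c_j-1)\lambda_j\varepsilon.\tag{18}$$
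For $j=0$, the left side is at most $\lambda_0\kappa\|P_0(x,b)-x\|+\lambda_0\varepsilon$. Since $\|P_0(x,b)-x\|\le e_0(x,b)+\lambda_0\varepsilon$, the claim holds.

For the induction step, put $b'=b-\Delta_j\tilde f(x)$, $u=P_j(x,b')$, $e'=e_j(x,b')$ and $e''=e_j(u,b')$. Then $e'\le e_{j+1}(x,b)+\Delta_j\varepsilon$, and (4) gives $\lambda_j\|f(u)-f(x)\|\le e'+e''$. Using $\sigma(1+s^2)=1+s=\sqrt2$ and $\sqrt2\Delta_j<\lambda_{j+1}/4$, we obtain
$$\begin{aligned}e_{j+1}(u,b)&\le e''+(\sigma-1)(e'+e'')+\Delta_j\varepsilon\\&\le s\,e_{j+1}(x,b)+(c_j-\tfrac34)\lambda_{j+1}\varepsilon.\end{aligned}\tag{19}$$
Applying (19) twice proves (18), because $\sqrt2(c_j-\frac34)\le c_{j+1}-1$.

It remains to bound $\varepsilon$. By (19), if a call of level $j+1$ starts with residual $e$, then both of its subcalls start with residual at most $e+c_j\lambda_{j+1}\varepsilon$. Thus every call starts with residual at most
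$$E=\lambda_J\bigl(\|f(x^n)\|+3c_J\varepsilon\bigr).$$
By (18), it also ends with residual at most $E$. By (4), a call of level $j$ therefore changes the value of $f$ by at most $2E/\lambda_j$.

Each evaluated point $z$ is reached from $x^n$ by at most one complete call of each level. Hence
$$\|f(z)\|\le\|f(x^n)\|+\sum_{j\ge0}2E/\lambda_j\le13E/\lambda_0.$$
By (12), the error at $z$ is at most $\xi\|f(z)\|/(1-\xi)$, so
$$\varepsilon\le10^3\xi L\bigl(\|f(x^n)\|+3c_J\varepsilon\bigr).$$
Since $c_J\le3(71L)^2$, this gives $c_J\varepsilon\le0.02\|f(x^n)\|$. Now (18) yields $e_J(x^{n+1},x^n)\le\frac13\lambda_J\|f(x^n)\|$, and Lemma 2.4 shows that the residual is halved. The solution exists by Theorem 3.1, and the bound on $\|x^n-x^*\|$ follows from Definition 2.1(iii). □

A *linear-span algorithm* starts at $0$. Each point that it evaluates or outputs lies in the linear span of the vectors $\tilde f$ received so far, with coefficients chosen in any way. Algorithms 4.1 and 4.3, started at $0$, are of this kind. So are the Halpern, inertial and extragradient schemes.

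**Theorem 5.2** *Let $0<\xi<1$ and $L\ge(40/\xi)^{2500}$. There exist a bijection $f_L$ of $\ell_\infty$ with condition number $L$ satisfying* (2)*, and evaluations with relative error $\xi$, such that*
$$\|f_L(z)\|\ge(1-\xi)/8$$
*at every point $z$ generated by any linear-span algorithm. In particular, no such algorithm converges to the zero of $f_L$.*

*Proof* Take $Y$, $F$ and $f$ from the proof of Theorem 3.3. By (11) and Lemma 2.3, there is a nonexpansive $S:\ell_\infty\to\ell_\infty$ with $S(f(x))=F(x)$ for $x\in Y$. Put
$$\lambda=\frac{16}{L-1},\qquad f_L=\bigl((\lambda+8)I-8S\bigr)^{-1}.$$
By Lemma 2.2(ii), $f_L$ satisfies (2), is $1/\lambda$-Lipschitz and has condition number $L$. For $x\in Y$, we have $f_L(x+\lambda f(x))=f(x)$.

Fix $z\in Y$, and iterate $x_{k+1}=z-\lambda f(x_k)$ in $Y$. With $\gamma=1/2500$, the residuals $e_k=\|x_k+\lambda f(x_k)-z\|$ satisfy $e_{k+1}\le\lambda e_k^\gamma+e_k/2$. Hence $\limsup e_k\le(2\lambda)^{1/(1-\gamma)}$. For some $k$, the vector $v=f(x_k)\in Y$ therefore satisfies
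$$\|v-f_L(z)\|\le e_k/\lambda\le4(2\lambda)^{\gamma/(1-\gamma)}\le5L^{-\gamma}\le\xi/8\le\xi\|v\|.$$
Thus $v$ is an admissible evaluation at $z$, and $\|f_L(z)\|\ge(1-\xi)/8$. With these evaluations, a linear-span algorithm never leaves $Y$. □

**Remark 5.3** The exponents in our upper and lower bounds do not match. The critical Hölder exponent for solvability in all Banach spaces lies between $1/2500$ and $1/2$. For linear-span algorithms, the threshold for admissible relative errors lies between constant multiples of $L^{-3}$ and $L^{-1/2500}$. We do not claim that the cost exponent $3.69$ is optimal; the known lower bound for linear strongly monotone equations in Hilbert space has order $L$ [18].

We also do not claim that the space in Theorem 3.3 is uniformly smooth. The mapping there is shown to have the two consequences of (2) listed in Lemma 2.2(i), not (2) itself.
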